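# On the Generalization Cost of Shuffling in Streaming Federated Learning with Markovian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for streaming federated learning (SFL) with Markovian data assume that different clients and rounds see independent trajectories. In practice, one stream is often cut or shuffled into shards. We ask whether it matters who receives which example. For an arbitrary allocation, and for local rules that are bounded and Lipschitz in their initialization, we show that the worst-case expected gap is governed by the covering numbers of the shards at the scale of the mixing time $\tau$. For binary linear next-token prediction, our upper and lower bounds match up to a constant for one round and for balanced allocations, and up to the square root of a logarithm in general. With $K$ clients and $R$ rounds of non-expansive updates, contiguous sharding has a smaller worst-case gap than centralized learning when $K\gg R$. After shuffling, this requires $K\gg\tau R$, even if every client's own data are independent. The main tool is an extension of the variance drop lemma from sums to iterated Lipschitz maps.

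## 1 Introduction

In SFL, $K$ clients update a shared model from data that arrive over time, and a server averages their models in each of $R$ rounds. Kavian et al. (2026a) bound the generalization gap of this procedure for Markovian data. Their bounds grow as the square root of the mixing time. They also suggest that distributing a fixed amount of data reduces the gap by a factor of about $\sqrt K$.

That analysis gives every client fresh independent trajectories in every round. The accompanying experiments instead cut a single stream into contiguous pieces. One could equally deal the examples out in turn, or shuffle them. For i.i.d. data these choices are equivalent. For dependent data shuffling looks preferable, since it weakens the dependence within each client. However, it also creates dependence between clients and between rounds.

In this paper we determine how the gap depends on the allocation. Consider $n$ examples with mixing time $\tau$, and cut time into blocks of length $\tau$. Let $N_{k,r}$ be the number of blocks from which client $k$ receives an example in round $r$. Suppose that local updates have radius $C$ and are $q$-Lipschitz in their initialization. For binary linear next-token prediction with context length $\rho$, the worst-case gap is of order

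$$
\frac{C\sqrt\rho\,\tau}{Kn}\sum_{k=1}^K\sum_{r=1}^R q^{R-r}\sqrt{N_{k,r}}. \tag{1}
$$

For unbalanced allocations with several rounds, our upper bound exceeds (1) by at most a factor $\sqrt{1+\log(n/\tau)}$. The main findings are these.

- *A covering law.* A shard costs the square root of the number of blocks it touches, however many examples it takes from each. Shards may overlap, interleave or be replayed.
- *Shuffling can remove the distributed advantage.* For non-expansive updates on a ball, the ratio of the federated to the centralized worst-case gap is of order $\min\{1,\sqrt{R/K}\}$ for contiguous shards. For shuffled shards it is $\min\{1,\sqrt{\tau R/K}\}$.
- *Local mixing times are insufficient.* Every client can hold independent examples while the gap is of order $\tau$ times the worst case for independent data.
- *A nonlinear variance drop inequality.* If each independent input is read by at most $D$ updates, the variance of the final model is at most $4D$ times the sum of the squared influences of the updates.

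## 2 Related Prior Art

The advantage of averaging was studied for one round by Barnes et al. (2022) and Sefidgaran et al. (2022), and for many rounds by Sefidgaran et al. (2024). Kavian et al. (2026a) extend this line to Markovian trajectories, and Kavian et al. (2026b) treat the centralized case. These federated bounds take the clients' datasets to be independent. Sun and Lin (2020) analyze distributed kernel ridge regression on mixing sequences. Their results concern that estimator, whereas ours allow arbitrary bounded Lipschitz local rules.

For i.i.d. data and smooth convex Lipschitz losses, Nikolakakis et al. (2023) show that all data-independent mini-batch schedules of gradient descent have the same worst-case gap. Our results show that this indifference fails for dependent data and general local rules.

Overlapping datasets also arise in bagging. Soloff et al. (2024) and Barber and Samworth (2026) prove stability of the average over a resampling distribution, for any bounded base learner. Yang et al. (2026) treat finitely many bootstrap samples using the stability of the base learner. These works concern a single aggregation and do not model temporal dependence.

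Our proofs build on three known ideas. The variance drop lemma for *sums* of functions of overlapping sets of independent variables is due to Hoeffding (1948), Artstein et al. (2004) and Madiman and Barron (2007). Bounding the gap by the Rademacher complexity of a ball around the mean output appears in Liu et al. (2017). We handle dependence by regeneration (Athreya and Ney, 1978) and blocking (Yu, 1994). To our knowledge, the variance inequality for iterated maps and the covering law are new.

## 3 Notation and Problem Setup

### 3.1 Notation

We write $[n]=\{1,\dots,n\}$ and $Z_S=(Z_t)_{t\in S}$. The norm $\|\cdot\|$ is Euclidean or Frobenius, $\|\cdot\|_p$ is the $\ell_p$ norm, and $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants. The $\varepsilon_i$ are independent uniform signs, and logarithms are natural.

### 3.2 Data Generation Process

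The examples $Z_1,\dots,Z_n$ form a Markov chain on a finite set. The chain need not be stationary or time-homogeneous. It *mixes in time $\tau$* if any two rows of each of its $\tau$-step transition matrices are within $1/4$ in total variation. We assume this, and take $n=m\tau$ for an integer $m$.

For next-token prediction, $Z_t=(X_{t-\rho},\dots,X_t)$, where the tokens $X_t$ form a Markov process of order at most $\rho$. Thus $\tau$ plays the role of the history-state mixing time of Kavian et al. (2026a). Independent streams that mix in time $\tau$, placed end to end, again form such a chain.

### 3.3 Streaming FL under a Schedule

A *schedule* is a family of *shards* $S_c\subseteq[n]$, indexed by $c=(k,r)\in[K]\times[R]$ and chosen independently of the data. Models lie in a closed convex subset $\mathcal W$ of a Euclidean space. Starting from a fixed $W_0$, the server computes

$$
W_r=\frac1K\sum_{k=1}^K\mathcal A_{k,r}\big(W_{r-1},Z_{S_{k,r}}\big),\qquad r\in[R], \tag{2}
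$$

where each local rule $\mathcal A_c$ takes values in $\mathcal W$.

**Assumption 1 (Local rules).** There are $q,C>0$ such that, for every $c$:

- (a) for each value $z$ of the data, $\mathcal A_c(\cdot,z)$ is $q$-Lipschitz;
- (b) for each $w\in\mathcal W$, all values of $\mathcal A_c(w,\cdot)$ lie in a ball of radius $C$.

Part (a) is the contraction assumption of Kavian et al. (2026a), and (b) follows from their bound on the parameters. Randomized rules are covered if the assumption holds for each value of the seed.

### 3.4 Generalization Gap

For a loss $\ell$, put $\mathcal L_t(w)=\mathbb E\,\ell(w,Z_t)$ and

$$
\operatorname{gen}=\frac1n\sum_{t=1}^n\big(\mathcal L_t(W_R)-\ell(W_R,Z_t)\big).
$$

For independent trajectories this is the gap of Kavian et al. (2026a).

**Assumption 2 (Complexity of the loss).** There is $\kappa>0$ such that, for all $u\in\mathcal W$, $\varrho>0$, $j\le n$ and examples $z_1,\dots,z_j$,

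$$
\mathbb E\sup_{w\in\mathcal W,\ \|w-u\|\le\varrho}\Big|\sum_{i=1}^j\varepsilon_i\big(\ell(w,z_i)-\ell(u,z_i)\big)\Big|\le\kappa\varrho\sqrt j .
$$

The loss need not be convex or smooth. Section 5 bounds $\kappa$ for next-token predictors.

## 4 Bounds on the Generalization Gap

**Definition 1.** The *blocks* are the intervals $B_b=\{(b-1)\tau+1,\dots,b\tau\}$, $b\in[m]$. The *covering number* $N_c$ is the number of blocks that $S_c$ meets. The *influence* of $c=(k,r)$ is $a_c=Cq^{R-r}/K$. Omitting empty shards from all sums, set

$$
G=\sum_c a_c\sqrt{N_c},\qquad
\Delta=\frac mG\,\max_{b\in[m]}\sum_{c:\,S_c\cap B_b\ne\emptyset}\frac{a_c}{\sqrt{N_c}} .
$$

The last sum is the *load* of block $b$. The loads add up to $G$, so the *imbalance* $\Delta\in[1,m]$ is the ratio of the largest load to the average load.

### 4.1 Variance Drop for Iterated Averaging

**Theorem 1.** *Let $V_1,\dots,V_m$ be independent and let $S_c\subseteq[m]$. Run (2) with data $V_{S_c}$ under Assumption 1. If weights $\lambda_c>0$ satisfy $\sum_{c:\,i\in S_c}\lambda_c\le\Lambda^\star$ for every $i$, then*

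$$
\mathbb E\|W_R-\mathbb EW_R\|^2\le4\Lambda^\star\sum_c\frac{a_c^2}{\lambda_c}.
$$

The proof is in Appendix B. Up to the factor 4, this is the bound of Madiman and Barron (2007) for sums. It does not depend on the sizes of the shards.

*Proof sketch.* Nonlinear updates move variance between components of the Hoeffding decomposition, so the classical proof does not apply. We weight each component by a quantity that decreases as its least-read variable is read. An update can add variance only by correlating with components whose least-read variables it sees. The resulting decrease in their weights pays for that correlation.

### 4.2 Covering Bound

**Theorem 2.** *Under Assumptions 1 and 2, every schedule satisfies*

$$
|\mathbb E\operatorname{gen}|\lesssim\kappa\sqrt{1+\log\Delta}\;\frac{\tau G}{n}. \tag{3}
$$

*If $R=1$, the factor $\sqrt{1+\log\Delta}$ can be removed. If each block meets at most $D$ shards, then also*

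$$
|\mathbb E\operatorname{gen}|\lesssim\kappa\sqrt{\frac{\tau D}{n}\sum_c a_c^2}. \tag{4}
$$

The proof is in Appendix C.

*Proof sketch.* For independent blocks, we group the blocks by load. The contribution of a group is controlled by the variance of $W_R$ given the other groups, which Theorem 1 bounds. For a Markov chain, we split each loss term according to the time since the last regeneration. Conditioning on sparse separators then gives an independent problem with slightly enlarged shards.

**Remark 1.** If $\mathcal W$ lies in a ball of radius $C$, the whole procedure can be viewed as one client in one round. Then (4) gives the centralized bound $|\mathbb E\operatorname{gen}|\lesssim\kappa C\sqrt{\tau/n}$.

## 5 Generalization Bounds for Next-Token Prediction

### 5.1 Linear and Self-Attention Predictors

We use the two models of Kavian et al. (2026a), with a dictionary of $d$ tokens. In linear next-token prediction (LNTP), $w=(M_1,\dots,M_\rho)$ and token $y$ has logit $\sum_jM_j[y,x_{t-j}]$.

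In self-attention next-token prediction (SANTP), $w=(M_1,M_2,M_3)$ with $\|M_1\|,\|M_2\|\le\sqrt C$ and $\|M_3\|\le C$. The logit is $\sum_j\omega_jM_3[y,x_{t-j}]$, where $\omega$ is the softmax of the scores $\rho^{-1/2}(M_2^\top M_1)[x_{t-j},x_{t-1}]$.

**Lemma 1.** *The cross-entropy loss satisfies Assumption 2 with:*

- *$\kappa=2\sqrt{2\rho}$ for LNTP with $d=2$;*
- *$\kappa\lesssim\sqrt\rho\,\log^{3/2}(2nd)$ for LNTP with any $d$;*
- *$\kappa\lesssim(1+\sqrt{C^3/\rho})\log^{3/2}(2nd)$ for SANTP.*

*The same bounds, divided by $\theta$, hold for the ramp loss that falls linearly from 1 to 0 as the log-margin rises from $-\theta/2$ to $\theta/2$.*

The proof is in Appendix D. The margin gap of Kavian et al. (2026a) is at most the gap of this ramp loss, so Theorem 2 also bounds it from above.

### 5.2 Matching Lower Bounds

**Theorem 3.** *Consider LNTP with $d=2$ and cross-entropy loss, and let $\tau\ge2\rho$. There is a first-order token process whose examples mix in time $\tau$ and for which the following hold for every schedule.*

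*(a) If $\mathcal W$ is the whole parameter space, there are rules satisfying Assumption 1 with*

$$
\mathbb E\operatorname{gen}\ge\frac{\sqrt\rho}{12}\cdot\frac{\tau G}{n}.
$$

*(b) Let $\mathcal W$ be the ball of radius $C$ about the origin, and let $q=1$. Suppose each block meets at most $D$ shards, and put $\gamma=\sum_c\sqrt{N_c}\big/\sqrt{mDKR}$. There are rules satisfying Assumption 1 with*

$$
\mathbb E\operatorname{gen}\gtrsim\gamma^3\,C\sqrt{\frac{\rho\tau}{n}}\,\min\Big\{1,\sqrt{\frac{DR}{K}}\Big\}.
$$

The proof is in Appendix E. Part (a), Theorem 2 and Lemma 1 establish (1). In part (b), $\gamma\le1$ by Cauchy–Schwarz. Equality holds when the schedule is *$D$-regular*, meaning that every block meets exactly $D$ shards and all $N_c$ are equal.

*Proof sketch.* The source repeats a random bit for half a block. Each client steps toward the majority of the bits it has seen. A single example reveals its entire half-block, so the step lowers the training loss on examples held by other clients too.

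## 6 Application

### 6.1 Advantage of Distributed Processing

Consider binary LNTP on the ball of radius $C$, with $q=1$ and $\tau\ge2\rho$. The *worst-case gap* of a schedule is the supremum of $\mathbb E\operatorname{gen}$ over sources that mix in time $\tau$ and rules that satisfy Assumption 1. Combining (4), Remark 1, Lemma 1 and Theorem 3(b) gives the following.

**Corollary 1.** *The worst-case gap of every $D$-regular schedule is*

$$
\asymp C\sqrt{\frac{\rho\tau}{n}}\,\min\Big\{1,\sqrt{\frac{DR}{K}}\Big\}.
$$

Suppose that $KR\tau$ divides $n$, and partition the stream into $KR$ equal shards. The last column below is the order of the worst-case gap relative to centralized learning.

| Allocation | $D$ | Relative gap |
|---|---|---|
| Contiguous intervals | $1$ | $\min\{1,\sqrt{R/K}\}$ |
| Chunks of length $h$ (a divisor of $\tau$), dealt cyclically | $\min\{\tau/h,KR\}$ | $\min\{1,\sqrt{\tau R/(hK)}\}$ |
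| Uniform shuffle | $\min\{\tau,KR\}$ | $\min\{1,\sqrt{\tau R/K}\}$ |

The first two schedules are regular. The third row holds on average over the shuffle. Indeed, $N_c\le N^\star:=mD/(KR)$, and a shard misses a given block with probability at most $e^{-\tau/(KR)}$. Hence $\mathbb EN_c\ge(1-1/e)N^\star$. Since $\gamma$ is the average of the numbers $\sqrt{N_c/N^\star}\ge N_c/N^\star$, Jensen's inequality gives $\mathbb E\gamma^3\ge(1-1/e)^3$.

### 6.2 Effect of Memory

When $K\ge\tau R$, the worst-case gap grows as $\sqrt\tau$ for contiguous shards and as $\tau$ for shuffled shards.

The clients' own data need not reveal this. Deal the examples one at a time, so that example $t$ goes to client $t\bmod K$. In the source of Theorem 3, each client then holds mutually independent examples. Yet the gap can be of order $C\tau\sqrt{\rho R/(Kn)}$, which is $\tau$ times the bound (4) for independent examples. Bounds in terms of the clients' own mixing times therefore depend essentially on independence across clients.

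### 6.3 Effect of Overlap and Heterogeneity

For independent examples and $R=1$, Theorem 2 gives a gap of order at most $\frac{\kappa C}{Kn}\sum_k\sqrt{|S_k|}$, however the sets overlap. For bags of size $s$ this is $\kappa C\sqrt s/n$ for every $K$. By comparison, the finite-bag stability bound of Soloff et al. (2024, Corollary 9) has an additional term of order $C/\sqrt K$, although it does not require Assumption 2.

Independent streams with different mixing times can be treated one at a time, conditionally on the others. Suppose client $k$ owns a stream of length $n_0$ that mixes in time $\tau_k$, and reads it in $R$ disjoint shards made of whole blocks. Then (4) gives

$$
|\mathbb E\operatorname{gen}|\lesssim\frac{\kappa C}{K^2}\sum_{k=1}^K\sqrt{\frac{\tau_k}{n_0}\sum_{r=1}^Rq^{2(R-r)}} .
$$

The streams need not restart between rounds.

**Discussion.** These are worst-case statements about the gap, and they do not rank allocations by test risk. Particular rules can do better. For example, one averaged gradient step on equal shards does not depend on how a round's examples are split. We do not know whether the factor $\sqrt{1+\log\Delta}$ in (3) is needed when $R>1$.

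# Appendices

Appendix A collects standard tools. Appendices B–E prove Theorem 1, Theorem 2, Lemma 1 and Theorem 3, in that order.

## A Standard Tools

The first three facts can be found in Ledoux and Talagrand (1991).

**(T1) Symmetrization and Kahane's inequality.** For independent random functions $f_i$,

$$
\Big\|\sup_w\Big|\sum_i(f_i-\mathbb Ef_i)(w)\Big|\Big\|_{L^4}\le2\Big\|\sup_w\Big|\sum_i\varepsilon_if_i(w)\Big|\Big\|_{L^4}.
$$

For fixed vectors $x_i$ in any normed space, $\|\sum_i\varepsilon_ix_i\|_{L^4}\lesssim\|\sum_i\varepsilon_ix_i\|_{L^1}$.

**(T2) Contraction.** If the $\varphi_i:\mathbb R\to\mathbb R$ are 1-Lipschitz and vanish at 0, then for any bounded set $F$ of vectors,

$$
\mathbb E\sup_{x\in F}\Big|\sum_i\varepsilon_i\varphi_i(x_i)\Big|\le2\,\mathbb E\sup_{x\in F}\Big|\sum_i\varepsilon_ix_i\Big|.
$$

**(T3) Dual Sudakov inequality.** For any seminorm $\|\cdot\|_*$, the logarithm of the $\delta$-covering number of the Euclidean unit ball is $\lesssim(\mathbb E\|g\|_*/\delta)^2$, where $g$ is standard Gaussian.

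**(T4) Maximal inequality (Newman and Wright, 1981).** Partial sums $s_1,\dots,s_R$ of associated, centered, square-integrable variables satisfy $\mathbb E(\max_rs_r)^2\le\mathbb Es_R^2$. Nondecreasing functions of independent variables are associated, and so are their negatives.

We also need a form of the classical Doeblin condition.

**Lemma 2.** *Let $P_1,P_2$ be stochastic matrices, each with rows pairwise within $1/4$ in total variation. Then there is a probability vector $\nu$ with $(P_1P_2)(x,z)\ge\nu(z)/2$ for all $x,z$.*

*Proof.* Let $\mu_1$ be a row of $P_1$ and $\mu_2$ a row of $P_2$. Then

$$
\begin{aligned}
(P_1P_2)(x,z)&\ge\sum_y\min\{P_1(x,y),\mu_1(y)\}\min\{P_2(y,z),\mu_2(z)\}\\
&\ge\tfrac34\mu_2(z)-\sum_y\mu_1(y)\big(\mu_2(z)-P_2(y,z)\big)_+ .
\end{aligned}
$$

The last expression does not depend on $x$, and its sum over $z$ is at least $1/2$. Normalize its positive part to obtain $\nu$. ∎

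## B Proof of Theorem 1

Every square-integrable function $X$ of $V_1,\dots,V_m$ has an orthogonal Hoeffding decomposition $X=\sum_{A\subseteq[m]}X_A$, with $\mathbb E[X\mid V_J]=\sum_{A\subseteq J}X_A$. For $I\subseteq[m]$, define the orthogonal projection

$$
\Pi_IX=X-\mathbb E[X\mid V_{I^c}]=\sum_{A\cap I\ne\emptyset}X_A .
$$

Put $\widetilde W_r=q^{R-r}W_r$ and $e_r(A)=\|(\widetilde W_r)_A\|_{L^2}^2$. Let $\Lambda_i^r\le\Lambda^\star$ be the total weight of the shards of rounds $1,\dots,r$ that contain $i$. We track the potential

$$
\Psi_r=\sum_{A\ne\emptyset}e_r(A)\Big(2\Lambda^\star-\min_{i\in A}\Lambda_i^r\Big).
$$

It satisfies $\Psi_0=0$ and $\Psi_R\ge\Lambda^\star\,\mathbb E\|W_R-\mathbb EW_R\|^2$. Fix a round $r$, and drop $r$ from the subscripts of $S$, $a$ and $\lambda$.

**Step 1: one round.** Fix $I\subseteq[m]$. Let $u=\mathbb E[W_{r-1}\mid V_{I^c}]$, which lies in $\mathcal W$ by convexity, and let

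$$
Y_k=\frac{q^{R-r}}{K}\mathcal A_{k,r}(u,V_{S_k}).
$$

Assumption 1(a) gives

$$
\Big\|\Pi_I\widetilde W_r-\sum_k\Pi_IY_k\Big\|_{L^2}\le\Big\|\widetilde W_r-\sum_kY_k\Big\|_{L^2}\le\|\Pi_I\widetilde W_{r-1}\|_{L^2}.
$$

Given $V_{I^c}$, the point $u$ is fixed, so Assumption 1(b) gives $\|\Pi_IY_k\|_{L^2}\le a_k$. Moreover, $Y_k$ is a function of $V_{I^c\cup S_k}$. Thus $\Pi_IY_k$ has components only on sets $A$ with $\emptyset\ne A\cap I\subseteq S_k$. Squaring the last display, expanding, and applying Cauchy–Schwarz to each cross term yields

$$
\|\Pi_I\widetilde W_r\|_{L^2}^2\le\|\Pi_I\widetilde W_{r-1}\|_{L^2}^2+2\sum_ka_kb_k(I),
\qquad b_k(I)^2:=\sum_{A:\ \emptyset\ne A\cap I\subseteq S_k}e_r(A). \tag{5}
$$

**Step 2: a counting inequality.** For $s\in[0,2\Lambda^\star]$, let $I(s)=\{i:\Lambda_i^{r-1}\le s\}$. For $A\ne\emptyset$, let $\delta(A)=\min_A\Lambda^r-\min_A\Lambda^{r-1}$. We claim that

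$$
\sum_k\lambda_k\int_0^{2\Lambda^\star}\mathbf 1\{\emptyset\ne A\cap I(s)\subseteq S_k\}\,ds\le2\Lambda^\star\delta(A). \tag{6}
$$

Let $i$ minimize $\Lambda^{r-1}$ on $A$, and let $j$ minimize $\Lambda^r$ on $A$. Then

$$
\delta(A)=\big(\Lambda_j^{r-1}-\Lambda_i^{r-1}\big)+\sum_{k:\,j\in S_k}\lambda_k .
$$

The terms of (6) with $j\in S_k$ total at most $2\Lambda^\star\sum_{k:\,j\in S_k}\lambda_k$. If $j\notin S_k$, the indicator vanishes unless $i\in S_k$ and $\Lambda_i^{r-1}\le s<\Lambda_j^{r-1}$. The shards containing $i$ have total weight at most $\Lambda^\star$, so these terms total at most $\Lambda^\star(\Lambda_j^{r-1}-\Lambda_i^{r-1})$. This proves (6).

**Step 3: the potential.** Integrate (5) with $I=I(s)$ over $s\in[0,2\Lambda^\star]$. The left side becomes $\Psi_r+\sum_Ae_r(A)\delta(A)$, and the first term on the right becomes $\Psi_{r-1}$. For the last term, use

$$
2a_kb_k\le\frac{\lambda_kb_k^2}{2\Lambda^\star}+\frac{2\Lambda^\star a_k^2}{\lambda_k}.
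$$

By (6), its integral is at most $\sum_Ae_r(A)\delta(A)+4(\Lambda^\star)^2\sum_ka_k^2/\lambda_k$. The sums involving $\delta(A)$ cancel, leaving

$$
\Psi_r\le\Psi_{r-1}+4(\Lambda^\star)^2\sum_k\frac{a_k^2}{\lambda_k}.
$$

Summing over $r$ completes the proof. ∎

## C Proof of Theorem 2

Fix weights $\lambda_c>0$ and put $Q=\sum_ca_c^2/\lambda_c$. For $p\in(1,2]$, let $\chi_p=1/(p-1)$. When $R=1$ we also allow $p=1$, with $\chi_1=1$.

### C.1 Independent Inputs

**Lemma 3.** *Let $(V_i)$ be a family of at most $m$ independent variables. Let $W=W_R$ be as in Theorem 1, with loads $\Lambda_i=\sum_{c:\,i\in S_c}\lambda_c$. Let*

$$
f_i(w)=\mathbf 1_{E_i}\sum_{t=1}^{n_i}\ell(w,z_{i,t}),\qquad n_i\le2\tau,
$$

*where the event $E_i$ and the examples $z_{i,t}$ are determined by $V_i$, and $\mathbb P(E_i)\le\pi$. Put $g_i(w)=\mathbb Ef_i(w)-f_i(w)$. Under Assumption 2,*

$$
\Big|\mathbb E\sum_ig_i(W)\Big|\lesssim\kappa\tau\pi^{1/4}\sqrt{\chi_p\,m^{1-1/p}\|\Lambda\|_p\,Q}.
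$$

*Proof.* We first show that, for every set $I$ of indices,

$$
\Big|\mathbb E\sum_{i\in I}g_i(W)\Big|\lesssim\kappa\tau\pi^{1/4}\sqrt{|I|}\,\|\Pi_IW\|_{L^2}. \tag{7}
$$

Condition on $V_{I^c}$. Let $u$ be the conditional mean of $W$, and let $\sigma^2$ be the conditional mean of $\|W-u\|^2$. Define

$$
\Phi(\varrho)=\sup_{w\in\mathcal W,\ \|w-u\|\le\varrho}\Big|\sum_{i\in I}\big(g_i(w)-g_i(u)\big)\Big| .
$$

Symmetrize, and split the sum according to the position $t\le2\tau$. By (T1) and Assumption 2,

$$
\|\Phi(\varrho)\|_{L^4}\lesssim\kappa\tau\varrho\,\Big\|\sum_{i\in I}\mathbf 1_{E_i}\Big\|_{L^2}^{1/2}\le\kappa\tau\varrho\,\pi^{1/4}\sqrt{|I|}.
$$

Chebyshev's inequality gives $\mathbb P(\|W-u\|>2^l\sigma)\le4^{-l}$. Hence, by Hölder's inequality,

$$
\mathbb E\,\Phi(\|W-u\|)\le\mathbb E\Phi(\sigma)+\sum_{l\ge0}\|\Phi(2^{l+1}\sigma)\|_{L^4}\,4^{-3l/4}\lesssim\kappa\tau\pi^{1/4}\sqrt{|I|}\,\sigma .
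$$

Each $g_i(u)$ with $i\in I$ has conditional mean zero. Averaging over $V_{I^c}$ proves (7).

*The case $p>1$.* Put $\mu=m^{-1/p}\|\Lambda\|_p$. If $\mu=0$, then $W$ is constant and there is nothing to prove. Otherwise let

$$
I_0=\{i:\Lambda_i\le\mu\},\qquad I_l=\{i:2^{l-1}\mu<\Lambda_i\le2^l\mu\}\quad(l\ge1).
$$

Then $\sum_l|I_l|2^{lp}\le m+2^pm\le5m$. Theorem 1, applied conditionally on $V_{I_l^c}$, gives $\|\Pi_{I_l}W\|_{L^2}^2\le4\cdot2^l\mu Q$. By Cauchy–Schwarz,

$$
\sum_l\sqrt{|I_l|}\,\|\Pi_{I_l}W\|_{L^2}\le2\sqrt{\mu Q}\,\Big(5m\sum_{l\ge0}2^{-l(p-1)}\Big)^{1/2}\lesssim\sqrt{\chi_p\,m\mu Q}.
$$

Summing (7) over the sets $I_l$ proves this case.

*The case $R=p=1$.* Now $W=\sum_kY_k$, where $Y_k$ is a function of $V_{S_k}$ with variance at most $a_k^2$. For $A\ne\emptyset$, only shards containing $A$ contribute to $W_A$. Their total weight is at most $\min_A\Lambda$, so Cauchy–Schwarz gives

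$$
\|W_A\|_{L^2}^2\le\Big(\min_A\Lambda\Big)\sum_k\frac{\|(Y_k)_A\|_{L^2}^2}{\lambda_k}.
$$

Indices of zero load contribute nothing. For $l\in\mathbb Z$, let $I_l=\{i:2^{l-1}<\Lambda_i\le2^l\}$. Since $\sum_{l:\,A\cap I_l\ne\emptyset}2^{-l}\le2/\min_A\Lambda$, we obtain

$$
\sum_l2^{-l}\|\Pi_{I_l}W\|_{L^2}^2\le2Q,\qquad\sum_l2^l|I_l|\le2\|\Lambda\|_1 .
$$

Cauchy–Schwarz and (7) finish the proof. ∎

### C.2 Reduction from the Markov Chain

Let $\Lambda_b$ be the total weight of the shards that meet block $b$. We prove

$$
n\,|\mathbb E\operatorname{gen}|\lesssim\kappa\tau\sqrt{\chi_p\,m^{1-1/p}\|\Lambda\|_p\,Q}. \tag{8}
$$

**Step 1: random maps.** Extend the chain to all integer times by a fixed state outside $[n]$, and give the new blocks zero load. *Frame* $i\in\mathbb Z$ consists of blocks $2i-1$ and $2i$. By Lemma 2, the transition matrix across frame $i$ has the form $\frac12\nu_i(z)+\frac12P_i'(x,z)$, with $P_i'$ stochastic.

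For each frame, independently toss a fair coin $\xi_i$. If $\xi_i=1$, draw one endpoint from $\nu_i$ and use it for all starting states. Otherwise draw an endpoint from $P_i'(x,\cdot)$ for each starting state $x$. Then, for each $x$, draw the path through the frame from its conditional law given the two ends.

Let $U_i$ record the coin and these paths. The $U_i$ are independent, and following their paths generates the chain. If $\xi_i=1$, the examples after frame $i$ do not depend on $(U_j)_{j<i}$.

**Step 2: splitting the loss.** The *age* of frame $i$ is the least $\alpha\ge1$ with $\xi_{i-\alpha}=1$. It equals $\alpha$ with probability $2^{-\alpha}$. Define

$$
f_{i,\alpha}(w)=\mathbf 1\{\text{frame }i\text{ has age }\alpha\}\sum_{t\in[n]\cap\,\text{frame }i}\ell(w,Z_t),\qquad g_{i,\alpha}=\mathbb Ef_{i,\alpha}-f_{i,\alpha}.
$$

This function is determined by $U_{i-\alpha},\dots,U_i$. It has the form required by Lemma 3, with $\pi=2^{-\alpha}$. We have

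$$
n\operatorname{gen}=\sum_{\alpha\ge1}\sum_ig_{i,\alpha}(W_R).
$$

The series converges absolutely in $L^1$, since $W_R$ takes finitely many values.

**Step 3: conditioning on separators.** Fix $\alpha$ and a residue class of $i$ modulo $\alpha+2$. For $i$ in this class, the *groups* $\{i-\alpha,\dots,i+1\}$ partition the frames. Number the groups consecutively by $j$. Call $V_j=(U_{i-\alpha},\dots,U_i)$ the *window* of group $j$, and $U_{i+1}$ its *separator*.

Condition on all separators, and on every window whose frame $i$ misses $[n]$. At most $m$ windows remain. They are independent and keep their laws, so their functions $\mathbb Ef_{i,\alpha}$ are unchanged.

For $l\ge0$, let $\zeta_{j,l}$ be the indicator that the separators of groups $j,\dots,j+l-1$ all have coin 0, with $\zeta_{j,0}=1$. The examples in group $j'$ are determined by the windows $V_j$ with $j\le j'$ and $\zeta_{j,j'-j}=1$. Therefore $Z_{S_c}$ is a function of the remaining windows indexed by

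$$
\widehat S_c=\{j:\ \text{for some }l\ge0,\ \zeta_{j,l}=1\text{ and }S_c\text{ meets group }j+l\}.
$$

These sets are fixed by the conditioning. The local rules, viewed as functions of the windows, still satisfy Assumption 1. So Lemma 3 applies with the shards $\widehat S_c$.

**Step 4: the new loads.** Let $\Lambda_j'$ be the sum of the loads of the $2(\alpha+2)$ blocks in group $j$. The loads of the enlarged shards satisfy $\widehat\Lambda_j\le\sum_{l\ge0}\zeta_{j,l}\Lambda'_{j+l}$. Since $\mathbb E\zeta_{j,l}=2^{-l}$ and $p\le2$, the triangle and Jensen inequalities give

$$
\mathbb E\|\widehat\Lambda\|_p\le\sum_{l\ge0}2^{-l/p}\|\Lambda'\|_p\lesssim(\alpha+2)\|\Lambda\|_p .
$$

Apply Lemma 3, remove the conditioning by Jensen's inequality, and sum over the $\alpha+2$ residue classes. The contribution of age $\alpha$ is at most a constant times $(\alpha+2)^{3/2}2^{-\alpha/4}$ times the right side of (8). These factors are summable, which proves (8).

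### C.3 Choice of Weights

Take $\lambda_c=a_c/\sqrt{N_c}$. Then $Q=\|\Lambda\|_1=G$ and $\|\Lambda\|_\infty=\Delta G/m$, so

$$
m^{1-1/p}\|\Lambda\|_p\le\Delta^{1-1/p}G .
$$

For $p=1+1/(1+\log\Delta)$ the right side is at most $eG$, and (8) gives (3). If $R=1$, take $p=1$ instead.

For (4), take $\lambda_c=1$ and $p=2$. Then $Q=\sum_ca_c^2$ and $\sqrt m\|\Lambda\|_2\le mD$. ∎

## D Proof of Lemma 1

For binary LNTP, the cross-entropy is $\log(1+e^{-\langle w,\phi(z)\rangle})$ for a feature vector with $\|\phi(z)\|\le\sqrt{2\rho}$. By (T2), the left side of Assumption 2 is at most

$$
2\varrho\,\mathbb E\Big\|\sum_i\varepsilon_i\phi(z_i)\Big\|\le2\varrho\sqrt{2\rho j}.
$$

For the other cases, suppose that

$$
|\ell(w,z)-\ell(w',z)|\le\max_{y\in[J]}\big|\langle\Theta(w)-\Theta(w'),\phi_y(z)\rangle\big|, \tag{9}
$$

where $\Theta$ is 1-Lipschitz and $\|\phi_y(z)\|\le L$. Put $\|v\|_*=\max_{i,y}|\langle v,\phi_y(z_i)\rangle|$. A standard Gaussian vector satisfies $\mathbb E\|g\|_*\le L\sqrt{2\log(2jJ)}$.

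The vectors $\Theta(w)-\Theta(u)$ lie in a Euclidean ball of radius $\varrho$. By (T3), the loss vectors $(\ell(w,z_i))_{i\le j}$ therefore have $\ell_\infty$ metric entropy $\lesssim(\varrho L/\delta)^2\log(2jJ)$ at scale $\delta$. Dudley's entropy bound, truncated at $\delta_0=\varrho L/\sqrt j$, bounds the left side of Assumption 2 by a constant times

$$
j\delta_0+\sqrt j\int_{\delta_0}^{2\varrho L}\frac{\varrho L\sqrt{\log(2jJ)}}{\delta}\,d\delta\lesssim\varrho L\sqrt j\,\log^{3/2}(2nJ).
$$

Cross-entropy is 2-Lipschitz in the $\ell_\infty$ norm of the logits. For LNTP, (9) therefore holds with $\Theta$ the identity, $J=d$ and $L=2\sqrt\rho$.

For SANTP, take $\Theta(w)=(M_3,M_2^\top M_1/\sqrt{2C})$, which is 1-Lipschitz on the parameter set. Softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$, and the entries of $M_3$ are bounded by $C$. Each logit thus changes by at most $(1+2C\sqrt{2C/\rho})\|\Theta(w)-\Theta(w')\|_\infty$. This gives (9) with $J=2d^2$ and $L=2+4\sqrt{2C^3/\rho}$.

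The ramp loss is a $1/\theta$-Lipschitz function of the log-margin. The log-margin equals $\langle w,\phi(z)\rangle$ for binary LNTP, and is always 2-Lipschitz in the $\ell_\infty$ norm of the logits. The same arguments apply. ∎

## E Proof of Theorem 3

**The source.** Name the tokens $\pm1$. Split every block into two intervals of lengths $\lfloor\tau/2\rfloor$ and $\lceil\tau/2\rceil$. This gives intervals $H_1,\dots,H_{2m}$, each of length at least $\tau/3$. Set $X_t=\varepsilon_i$ for $t\in H_i$, and $X_t=1$ for $t\le0$. This is a first-order, time-inhomogeneous Markov process.

Since $\tau-\rho\ge\lceil\tau/2\rceil$, all tokens of $Z_{t+\tau}$ lie in intervals later than the one containing $t$. Every $\tau$-step transition matrix therefore has identical rows.

**The gap along a line.** Let $u$ be the unit vector with entries $M_j[y,x]=y/(2\sqrt\rho)$. For $w=su$,

$$
\ell(w,Z_t)=\log\big(2\cosh(s\sqrt\rho/2)\big)-s\sqrt\rho\,X_t/2 .
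$$

Put $T=\sum_{t\in[n]}X_t=\sum_i|H_i|\varepsilon_i$. If $W_R=su$, then

$$
\operatorname{gen}=\frac{\sqrt\rho}{2n}\,sT. \tag{10}
$$

Let $J_c$ index the intervals that $S_c$ meets, so $|J_c|\ge N_c$. The client can compute $v_c=\operatorname{sign}\sum_{i\in J_c}\varepsilon_i$, with $\operatorname{sign}0=0$. For $i\notin J_c$, we have $\mathbb Ev_c\varepsilon_i=0$. For $i\in J_c$, symmetry and Khintchine's inequality give

$$
\mathbb Ev_c\varepsilon_i=\frac1{|J_c|}\,\mathbb E\Big|\sum_{j\in J_c}\varepsilon_j\Big|\ge\frac1{\sqrt{3|J_c|}}.
$$

Consequently,

$$
\mathbb Ev_cT\ge\tau\sqrt{N_c}/6. \tag{11}
$$

**Part (a).** Take $W_0=0$ and $\mathcal A_c(w,Z_{S_c})=qw+Cv_cu$. Assumption 1 holds, and $W_R=\sum_ca_cv_cu$. The claim follows from (10) and (11).

**Part (b).** Take $W_0=0$, and let $\mathcal A_c(w,Z_{S_c})$ be the projection of $w+\beta v_cu$ onto $\mathcal W$, where $0<\beta\le C/2$. Assumption 1 holds with $q=1$, and $W_R=s'u$ for some $|s'|\le C$. Define

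$$
s_r=\frac\beta K\sum_{l\le r}\sum_kv_{k,l},\qquad s^\star=\max_r|s_r|,\qquad\sigma=\beta\sqrt{DR/K}.
$$

By (11) and the definition of $\gamma$,

$$
\mathbb Es_RT\ge\frac\gamma6\,\sigma\tau\sqrt m. \tag{12}
$$

Each sign $\varepsilon_i$ is read by at most $D$ shards, so Theorem 1 gives $\mathbb Es_R^2\le4\sigma^2$. The increments of $s_r$ are centered nondecreasing functions of the signs. Applying (T4) to $s_r$ and to $-s_r$ gives $\mathbb E(s^\star)^2\le8\sigma^2$.

If $s^\star\le C/2$, no projection is active and $s'=s_R$. Otherwise $|s'-s_R|\le C+s^\star\le3s^\star$. In both cases,

$$
|s'-s_R|\le3\sqrt{2/C}\,(s^\star)^{3/2}.
$$

Since $\|T\|_{L^4}\lesssim\tau\sqrt m$, Hölder's inequality gives a universal constant $c_1$ with

$$
\mathbb E|(s'-s_R)T|\le c_1\sqrt{\sigma/C}\;\sigma\tau\sqrt m. \tag{13}
$$

Choose $\beta=c_2\gamma^2C\min\{1,\sqrt{K/(DR)}\}$, with $c_2=\min\{1/2,(12c_1)^{-2}\}$. Then

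$$
\sigma=c_2\gamma^2C\min\{1,\sqrt{DR/K}\},
$$

and the right side of (13) is at most half that of (12). By (10),

$$
\mathbb E\operatorname{gen}\ge\frac{\sqrt\rho}{2n}\cdot\frac\gamma{12}\,\sigma\tau\sqrt m
=\frac{c_2}{24}\,\gamma^3C\sqrt{\frac{\rho\tau}{n}}\,\min\Big\{1,\sqrt{\frac{DR}{K}}\Big\}. \qquad∎
$$
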